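\documentclass{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kac}{\mathrm{Kac}}
\newcommand{\MF}{\mathrm{MF}}

\begin{document}
\title{Dilution can break the exactness of mean-field theory for vector ferromagnets with Kac potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okuyama and Ohzeki left open whether a diluted ferromagnet with the Kac potential has the free energy of the corresponding mean-field model, in either the van der Waals limit or the non-additive limit. We show that in general it does not. For every mean degree $c>1$, we construct a ferromagnet with two-component spins and a non-random single-site potential whose free energy in the van der Waals limit lies strictly below the mean-field value at all sufficiently low temperatures, in any dimension. No such example exists for $c\le1$. In the non-additive limit, we obtain an example with finitely many spin components whenever $cU_{\bm n}^2>1$ for some Fourier mode $\bm n\neq\bm0$ of the potential. For the cosine potential, this condition is also necessary.
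\end{abstract}
\maketitle

\section{Introduction}
Ferromagnets with long-range interactions are the standard setting in which mean-field theory is exact. Lebowitz and Penrose~\cite{LP} proved this in the van der Waals limit. Mori~\cite{Mori} proved it in the non-additive limit, where the range of the interaction is comparable to the size of the system. His argument covers arbitrary bounded spins, provided that the magnetization is not constrained.

Does this free energy equivalence survive dilution? In a diluted model, the Kac potential gives the probability that a bond is present, and the mean-field model lives on the Erd\H{o}s--R\'enyi graph. Equivalence theorems for diluted Ising spin glasses were obtained in Refs.~\cite{GT,FT}. Okuyama and Ohzeki~\cite{OO}, who proved the equivalence for Gaussian spin glasses on the Nishimori line, noted that the problem for diluted ferromagnets is open in both limits.

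The known results suggest a positive answer. The two random graphs converge locally to the same tree, so the equivalence for the Ising ferromagnet follows from the theorem of Dembo and Montanari~\cite{DM}. The free energy of the ferromagnetic Potts model on regular locally tree-like graphs is also determined by the tree~\cite{DMSS,BBC}; see Ref.~\cite{RC} for recent work on the random-cluster model. The familiar models whose free energy depends on more than the local limit, such as the Ising antiferromagnet, have repulsive interactions.

In the present study, we show that the answer is negative for vector spins, although every coupling is $0$ or $+1$ and there is no random field. Let $c$ be the mean degree. In the van der Waals limit, the equivalence holds for all two-component ferromagnets at all temperatures if and only if $c\le1$. In the non-additive limit, it fails for some ferromagnet at low temperature as soon as $cU_{\bm n}^2>1$ for a non-zero mode $\bm n$. Hence every non-constant potential admits a counterexample when $c$ is large. This condition is the Kesten--Stigum bound~\cite{KS}, and we show that it is sharp for the cosine potential. Two components suffice under the stronger condition $cU_{\max}^4>1$, where $U_{\max}=\sup_{\bm n\ne\bm0}U_{\bm n}$. The spins in our examples take a finite but very large number of values.

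Our starting point is Mori's observation~\cite{Mori} that mean-field theory can fail when the magnetization is conserved. We show that a diluted ferromagnet can use the fluctuations of the degrees to impose a conservation law on itself.

The paper is organized as follows. Section II defines the model. In Sec.~III, we construct a scalar ferromagnet whose ground states record the local structure of the graph. Section IV treats two-component spins, and Sec.~V treats the threshold in the non-additive limit. Section VI contains our conclusions.

\section{Model}
Let $\Lambda$ be the periodic box of side $L$ in $\mathbb Z^d$, and let $N=L^d$. The Kac potential is $K(\bm r)\propto\phi(\gamma\bm r)$ for $\bm r\ne\bm0$, where $\phi\ge0$ is even, $K(\bm0)=0$ and $\sum_{\bm r}K(\bm r)=1$. We consider two limits.
\begin{itemize}
\item In the non-additive limit, $L\to\infty$ with $\gamma L=1$. We assume that the law of $\bm r/L$ under $K$ converges weakly to a probability density $U$ on the unit torus, and put $U_{\bm n}=\int U(\bm x)\cos(2\pi\bm n\cdot\bm x)\,d^dx$.
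\item In the van der Waals limit, $\gamma\to0$ after $L\to\infty$. We assume that the law of $\gamma\bm r$ converges weakly to the density $\phi/\int\phi$ on $\mathbb R^d$.
\end{itemize}
In both cases, we also assume $\max K\to0$. These assumptions hold for the exponential potential in both limits, and for the power law $r^{-\alpha}$, $0\le\alpha<d$, in the non-additive limit. Unless otherwise stated, $\lim$, $\liminf$ and $\limsup$ refer to the limit under consideration.

The Kac graph contains each bond $ij$ independently with probability $cK(i-j)$. The mean-field graph contains it with probability $c/N$. We write $\E^{\Kac}$ and $\E^{\MF}$ for the two averages, and $d_i$ for the degree of site $i$.

A \emph{ferromagnet} with $\nu$ components consists of a finite set $\Omega\subset\mathbb R^\nu$ and a function $V:\Omega\to\mathbb R$. Its Hamiltonian on a graph $G$ is
\begin{equation}
\mathcal H_G(S)=-\sum_{ij\in G}S_i\cdot S_j+\sum_iV(S_i),\qquad S_i\in\Omega .
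\end{equation}
The quenched free energies $f^{\Kac}(\beta)$ and $f^{\MF}(\beta)$ are the two averages of $-(\beta N)^{-1}\log Z_G$. We say that the equivalence \emph{fails at low temperature} if there is $\delta>0$ such that
\begin{equation}
\limsup f^{\Kac}(\beta)\le\liminf f^{\MF}(\beta)-\delta\quad\text{for all sufficiently large }\beta. \label{fail}
\end{equation}

Both graphs converge locally to the Galton--Watson tree with Poisson$(c)$ offspring, which we call the Poisson tree. Its root is denoted by $o$. More precisely, since $\max K\to0$, a breadth-first exploration couples a ball of fixed radius in the Kac graph to the ball of this tree, with error probability tending to zero. In this coupling, the displacements along the bonds are i.i.d.\ with law $K$ and independent of the tree. The degrees have uniformly bounded exponential moments.

A \emph{local sum} is a function $T(G)=\sum_i\chi_i$, where $|\chi_i|\le C(1+d_i)$ and $\chi_i$ depends only on the isomorphism class of a ball of fixed radius rooted at $i$. The limit of $\E T/N$ is then the same for both graphs. The free energy differs from the ground-state energy per site by at most $\beta^{-1}\log|\Omega|$. Therefore, Eq.~(\ref{fail}) follows if there are a local sum $T$, a constant $\zeta>0$ and a function $Q$ such that
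\begin{equation}
\max_S(-\mathcal H_G)=T(G)+\zeta Q(G),\qquad \liminf\frac{\E^{\Kac}Q}{N}>\limsup\frac{\E^{\MF}Q}{N}. \label{goal}
\end{equation}

\section{Ground states that record the graph}
Fix integers $k\ge1$, $\Delta\ge k+1$ and $r\ge3$. A site is \emph{heavy} if its degree is $k$ or $k+1$. A \emph{dimer} is a pair of adjacent sites, of degrees $k$ and $k+1$, neither of which has another heavy neighbor. A site is \emph{regular} if its ball of radius $r$ is a tree and contains no site of degree larger than $\Delta$.

We use a numerical form of color refinement~\cite{Angluin}. If $d_i>\Delta$, its colors are $(z_0,\dots,z_r)=(1,(\Delta+1)^{\Delta+1},0,\dots,0)$. Otherwise $z_0(i)=1$ and
\begin{equation}
h_t(i)=\sum_{j\sim i}z_t(j),\qquad z_{t+1}(i)=(\Delta+1)^{\operatorname{rank}(h_0(i),\dots,h_t(i))}\quad(0\le t<r). \label{color}
\end{equation}
The rank is the lexicographic position, counted from zero, in $\prod_{s\le t}\{0,\dots,\Delta m_s\}$. Here $m_0=1$, $m_1=(\Delta+1)^{\Delta+1}$, and for $s\ge2$, $m_s$ is the largest value of the formula for $z_s$.

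A sum of at most $\Delta$ powers of $\Delta+1$ determines its terms. Thus, for $d_i\le\Delta$, the color $z_{t+1}(i)$ determines $d_i$, $z_t(i)$ and the multiset $\{z_t(j):j\sim i\}$. In particular, the triple $(h_0,h_1,h_2)$ determines whether a site belongs to a dimer. We also have the following property.
\begin{itemize}
\item[(C)] In a tree with degrees at most $\Delta$, the branch of $j$ away from its neighbor $i$ is determined to depth $t$ by $z_t(j)$ and $z_{t-1}(i)$.
\end{itemize}
Indeed, removing $z_{t-1}(i)$ from the multiset encoded by $z_t(j)$ leaves the colors of the children of $j$, and we proceed by induction. The same induction shows that $z_r(i)$ determines the ball of radius $r$ around any regular site $i$.

\begin{lemma}\label{read}
There are a finite set $X\subset[1,\infty)$, a function $V_0:X\to\mathbb R$ and $\kappa>0$ with the following properties on every finite graph. Let $W(x)=\sum_{ij\in G}x_ix_j-\sum_iV_0(x_i)$, and call $x$ stable if no change at a single site increases $W$.
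\begin{enumerate}
\item[(i)] If $x$ is not stable, a change at some site $i$ increases $W$ by at least $\kappa(1+d_i)$.
\item[(ii)] The stable configurations correspond bijectively to the choices of one bit for each dimer. They all have the same value $W=T_0(G)$, which is a local sum.
\item[(iii)] In a stable configuration, $x_i$ determines the colors of $i$, whether $i$ belongs to a dimer, and, if so, the bit of that dimer.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m_{r+1}=\Delta m_r$, $m_{r+2}=\Delta m_{r+1}$, $m_{r+3}=1$ and $\mathcal S=\prod_{t=0}^{r+3}\{0,\dots,\Delta m_t\}$, ordered lexicographically. Define $F:\mathcal S\to\mathcal S$ by $F(h)=(1,z_1,\dots,z_{r+3})$, with $z_1,\dots,z_r$ given by the rank formula in Eq.~(\ref{color}). If $(h_0,h_1,h_2)$ occurs at a dimer site of some graph, the last three digits are
\begin{equation}
z_{r+1}=h_r,\qquad z_{r+2}=h_{r+1},\qquad z_{r+3}=\bm1\{(h_{r+2},h_{r+3})>(h_r,0)\}.
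\end{equation}
Otherwise they are zero. By considering the first digit at which two strings differ, we see that $F$ is non-decreasing.

Identify $h$ with the number $\sum_t\epsilon^th_t$. For small $\epsilon$, this identification is strictly increasing on $\mathcal S$, and all its values are below $\Delta+1/2$. Let $X$ consist of the range of $F$ and the larger number $x_\top=1+\epsilon(\Delta+1)^{\Delta+1}$. For consecutive points $x<x'$ of $X$, set
\begin{equation}
V_0(x')-V_0(x)=\theta\,(x'-x),
\end{equation}
where $\theta$ is the midpoint of $\max F^{-1}(x)$ and $\min F^{-1}(x')$, or $\theta=\Delta+1/2$ if $x'=x_\top$. These thresholds increase with $x$.

Consider the field $h=\sum_{j\sim i}x_j$ in an arbitrary configuration. If $d_i\le\Delta$, then $h\in\mathcal S$, and the unique maximizer of $hx-V_0(x)$ is $F(h)$. If $d_i>\Delta$, then $h\ge d_i$, and the maximizer is $x_\top$, with a margin that grows linearly in $d_i$. This proves (i).

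It follows by induction on $t$ that the digits $z_0,\dots,z_r$ of a stable configuration are the colors. The last three digits vanish outside the dimers. For a dimer $uv$, the digits $z_{r+1}$ and $z_{r+2}$ are determined, and
\begin{equation}
h_{r+2}(u)=z_{r+2}(v)=h_{r+1}(v)=z_{r+1}(u)=h_r(u).
\end{equation}
The only remaining condition is therefore $z_{r+3}(u)=z_{r+3}(v)$. This common digit is the bit.

Let $\eta=\epsilon^{r+3}$, and let $h_u,h_v$ be the fields when the bit is zero. The thresholds for raising the last digit are $h_u+\eta/2$ and $h_v+\eta/2$. Raising it at both sites changes $W$ by
\begin{equation}
\eta(h_u+h_v)+\eta^2-\eta(h_u+\eta/2)-\eta(h_v+\eta/2)=0 .
\end{equation}
Finally, when all bits are zero, each $x_i$ is a function of a ball of fixed radius, so $W$ is a local sum.
\end{proof}

We use $x_i$ as the first spin component. All other terms of the Hamiltonian will carry a factor $\zeta$, and a change at site $i$ will alter them by at most $C\zeta(1+d_i)$. By (i), the first component of every ground state is stable once $\zeta$ is small enough. We always choose $\zeta$ last.

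\section{Counterexamples with two-component spins}
We first define the optimization problem that the second component will solve. Let $c>1$, $\pi_m=e^{-c}c^m/m!$ and $p=\pi_{k-1}\pi_k$. For large $k$, let $R$ be the largest integer with $pc^R\le k^{-9}$. Then $R\sim2k\log k/\log c$, so that
\begin{equation}
k=e^{o(R)},\qquad p=c^{-R}e^{o(R)}\qquad(k\to\infty). \label{scales}
\end{equation}

Let $\mathcal D$ be the set of dimer sites, and let $u'$ denote the partner of $u\in\mathcal D$. The \emph{level} of a site is its graph distance from $\mathcal D$. The sites of $\mathcal D$ are \emph{clean}. A site of level $\ell\in\{1,\dots,R\}$ is clean if it has exactly one neighbor of level $\ell-1$ (its parent), this parent is clean, and, when $\ell<R$, it has no neighbor of level $\ell$.

Following parents from a clean site $i$ leads to a root $\rho(i)\in\mathcal D$. The clean sites rooted in one dimer form a \emph{cell}. A bond between clean sites is a dimer bond, a parent--child bond, or a bond between two sites of level $R$. We call a bond of the last kind a \emph{contact}.

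Let $\partial u$ be the set of clean sites of level $R$ with root $u$. Put $w_i=\min(1,|\partial u'|/|\partial u|)$ for $i\in\partial u$, and $w_i=0$ at all other sites. Define
\begin{equation}
M(G)=\max_\sigma\sum_{\text{contacts }ij}w_iw_j\sigma_{\rho(i)}\sigma_{\rho(j)}, \label{M}
\end{equation}
where $\sigma:\mathcal D\to\{\pm1\}$ satisfies $\sigma_{u'}=-\sigma_u$. The two halves of a cell have equal total weight. Hence every such $\sigma$ obeys the conservation law
\begin{equation}
\sum_iw_i\sigma_{\rho(i)}=0. \label{neutral}
\end{equation}

\subsection{Results}
The first lemma bounds $M$ on the mean-field graph.
\begin{lemma}\label{upper}
As $k\to\infty$, $\limsup\E^{\MF}M/N\le c^{-R/2}e^{o(R)}$.
\end{lemma}
On the Kac graph, the two signs can be separated in space.
\begin{lemma}\label{lower}
Let $0<\lambda<1$, and suppose that $\sum_{\bm r}K(\bm r)\cos(\bm\xi\cdot\bm r)\to\lambda$ for some wave vectors $\bm\xi\in(2\pi/L)\mathbb Z^d$. As $k\to\infty$, $\liminf\E^{\Kac}M/N\ge\lambda^{2R}e^{-o(R)}$, where the $o(R)$ term depends only on $c$, $\lambda$ and $k$.
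\end{lemma}
Combining these bounds with Lemma~\ref{read} gives the following result.
\begin{theorem}\label{two}
(a) For every $c>1$, there is a two-component ferromagnet for which the equivalence fails at low temperature in the van der Waals limit. The same ferromagnet works in every dimension and for every potential of Sec.~II.

(b) If $cU_{\max}^4>1$, there is a two-component ferromagnet for which the equivalence fails at low temperature in the non-additive limit.

(c) If $c\le1$, then $\lim[f^{\Kac}(\beta)-f^{\MF}(\beta)]=0$ in both limits, for every ferromagnet and every $\beta$.
\end{theorem}
The exponential potential and the power law with $0<\alpha<d$ have $U_{\max}>0$, because their marginal densities decrease strictly in $|x_1|$. Part (b) applies to them for large $c$.

\subsection{Proof of Lemma \ref{upper}}
Fix disjoint deterministic sets $\mathcal D^+$ and $\mathcal D^-$. If the subgraph induced on their union is a perfect matching between them, carry out the construction above with this union in place of $\mathcal D$. Let $M(\mathcal D^+,\mathcal D^-)$ be the sum in Eq.~(\ref{M}) with $\sigma=\pm1$ on $\mathcal D^\pm$. If there is no such matching, set it to zero.

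Reveal, level by level, all pairs that contain a site of level less than $R$. This determines the matching, the sites of level $R$, and the numbers $s_i=w_i\sigma_{\rho(i)}\in[-1,1]$. The pairs of sites of level $R$ are still independent bonds of probability $c/N$. Equation~(\ref{neutral}) gives $\sum_{i<j}s_is_j\le0$. Since $e^x-1\le x+x^2$ for $|x|\le1$,
\begin{equation}
\E^{\MF}e^{tM(\mathcal D^+,\mathcal D^-)}\le e^{cNt^2/2}\qquad(0<t\le1).
\end{equation}
Multiply by $p^{|\mathcal D^+|+|\mathcal D^-|}$ and sum over the two sets. One term corresponds to the true dimers and the optimal $\sigma$, so
\begin{equation}
\E^{\MF}\big[p^{|\mathcal D|}e^{tM(G)}\big]\le(1+2p)^Ne^{cNt^2/2}.
\end{equation}
Local convergence gives $\lim\E|\mathcal D|/N\le2cp$. By Jensen's inequality,
\begin{equation}
\limsup\frac{\E^{\MF}M}{N}\le\frac{2cp\log(1/p)+2p}{t}+\frac{ct}{2}.
\end{equation}
The choice $t=\sqrt p$ and Eq.~(\ref{scales}) prove the lemma.

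\subsection{Proof of Lemma \ref{lower}}
Let $g_i=\cos(\bm\xi\cdot i+\vartheta)$, where $\vartheta$ is a uniform random phase. Choose the signs independently for different dimers, with conditional mean $(g_u-g_{u'})/2$ for $\sigma_u$.

In a tree, a contact $ij$ with $\rho(i)=u$ and $\rho(j)=v$ is the middle bond of a path
\begin{equation}
u',\,u,\dots,\,i,\,j,\dots,\,v,\,v' \label{path}
\end{equation}
of length $2R+3$. Given the tree, the mean of $g_ag_b$ tends to $\lambda^{\operatorname{dist}(a,b)}/2$, because the displacements are independent. Therefore,
\begin{equation}
\liminf\frac{\E^{\Kac}M}{N}\ge\frac{\lambda^{2R+1}(1-\lambda)^2}{16}\,\Gamma,\qquad\Gamma=\E\sum_{j\sim o}w_ow_j,
\end{equation}
where $\Gamma$ is computed on the Poisson tree. It remains to show $\Gamma\ge e^{-o(R)}$.

The expected number of paths of the shape (\ref{path}) with $i=o$ is $c^{2R+3}$. Seen from such a path, the tree consists of the path with an independent Poisson tree attached at each site. Condition on $d_u=d_v=k$ and $d_{u'}=d_{v'}=k+1$. This event has probability $(\pi_{k-2}\pi_k)^2\ge p^2$. We show that, with conditional probability tending to one, $ij$ is a contact with roots $u,v$ and $w_i,w_j\ge k^{-2}$.

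Call a bond other than $uu'$ and $vv'$ \emph{bad} if both its ends are heavy. Let $a$ be either $i$ or a descendant of $u'$ of generation $R$, away from $u$. Suppose that no bad bond has an end within distance $R+1$ of $a$. Then $uu'$ is a dimer, and $a$ is clean of level $R$, with root $u$ or $u'$ respectively. Indeed, this is clear when there is no dimer besides $uu'$ and possibly $vv'$. Another dimer can affect the ancestor of $a$ of level $\ell$ only if it comes within distance $\ell+1$ of that ancestor, hence within distance $R+1$ of $a$.

Condition also on the path to $a$. The expected number of bonds with an end within distance $R+1$ of $a$ is $O(kRc^R)$. Consider such a bond that does not touch $u,u',v,v'$. The degrees of its ends are independent, and each is a Poisson variable plus at most $3$. It is thus bad with probability at most $4\pi_{k-3}^2\le4k^5p$. Each of the other $O(k)$ bonds is bad with probability at most $2\pi_{k-3}$. The probability of a bad bond near $a$ is consequently
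\begin{equation}
O(k^6Rpc^R)+O(k\pi_{k-3})=O(1/k).
\end{equation}

The number of descendants of $u'$ of generation $R$ has mean $kc^{R-1}$ and variance $O(kc^{2R})$. The expected number of them outside $\partial u'$ is $O(c^R)$. By the inequalities of Chebyshev and Markov, $|\partial u'|\ge c^R$ with probability tending to one. The number of sites at distance $R$ from $u$ has mean $O(kc^R)$, so $|\partial u|\le k^2c^R$ with probability tending to one. Hence $w_i\ge k^{-2}$, and the same argument applies to $j$.

An oriented contact determines its path. For large $k$, we conclude that
\begin{equation}
\Gamma\ge\tfrac12c^{2R+3}p^2k^{-4}=e^{-o(R)},
\end{equation}
which proves the lemma.

\subsection{Proof of Theorem \ref{two}}
For (b), take $\lambda=U_{\max}$. The Riemann--Lebesgue lemma shows that it is positive and attained, and $\lambda<1$ because $U$ is a density. For (a), take any $\lambda\in(c^{-1/4},1)$. The normalized Fourier transform of $\phi$ is continuous and tends to zero, so it equals $\lambda$ at some $\bm\xi_0$. We then choose $\bm\xi$ with $\bm\xi/\gamma\to\bm\xi_0$.

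In both cases $\lambda^2>c^{-1/2}$. By Lemmas~\ref{upper} and \ref{lower}, we can fix $k$ and $\delta>0$, depending only on $c$ and $\lambda$, such that
\begin{equation}
\liminf\E^{\Kac}M/N\ge\limsup\E^{\MF}M/N+\delta. \label{gap}
\end{equation}

Put $r=3R+6$ and $A=\Delta^{R+1}$, with $\Delta$ to be chosen. Define the amplitude $a_i=A$ at clean sites of level less than $R$, and $a_i=w_i$ elsewhere. It is determined by the ball of radius $r$ around $i$. By (C) and Lemma~\ref{read}, there is $\tilde a:X\to[0,A]$ such that $\tilde a(x_i)=a_i$ at every regular site of a stable configuration.

The spin set consists of the vectors
\begin{equation}
S=\big(x,\sqrt\zeta\,\tilde a(x)\sigma\big),\qquad x\in X,\qquad V(S)=V_0(x).
\end{equation}
If $x$ describes a dimer site of degree $m$ with bit $b$, we allow only $\sigma=(-1)^{m+b}$. Otherwise we allow both signs. For small $\zeta$, Lemma~\ref{read} gives
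\begin{equation}
\max(-\mathcal H_G)=T_0+\zeta Q,\qquad Q=\max_\sigma\sum_{ij\in G}\tilde a(x_i)\tilde a(x_j)\sigma_i\sigma_j .
\end{equation}
Here $\tilde a(x)$ is taken to depend only on the color $z_r$, and the only constraint on $\sigma$ is that it has opposite signs at the two ends of each dimer.

Let $I$ be the sum of the degrees of the irregular sites. Replace $\tilde a(x_i)$ by $a_i$ on the cells whose degrees are all at most $\Delta$, and by zero elsewhere. No regular site is affected, so $Q$ changes by at most $A^2I$.

The new problem has a maximizer with $\sigma_i=\sigma_{\rho(i)}$ on every remaining cell. First, each site of level $R$ can be aligned with its parent without loss, since $A\ge\Delta$. Next, suppose that a half cell still contains an unsatisfied parent--child bond. Aligning the half cell with its root gains at least $2A^2$ and loses at most $2\Delta^{R+1}$ on contacts.

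Restoring the discarded cells changes the value by at most another $A^2I$. Thus
\begin{equation}
|Q-T_1-M|\le2A^2I,
\end{equation}
where $T_1$ is the sum of $a_ia_j$ over the parent--child bonds, minus $A^2$ for each dimer. It is a local sum. For both graphs, the Cauchy--Schwarz inequality on the Poisson tree gives
\begin{equation}
\lim\E I/N\le C\Big(\sum_{m\ge\Delta}\pi_m\Big)^{1/2},
\end{equation}
with $C$ depending only on $c$ and $r$. This decays faster than any power of $\Delta$. For large $\Delta$, Eq.~(\ref{gap}) therefore implies Eq.~(\ref{goal}), and (a) and (b) follow.

If $c\le1$, the Poisson tree is almost surely finite. The contribution to $\log Z_G$ from components with at most $m$ sites is a local sum. The remainder is bounded by $C\sum(1+d_i)$, summed over the other sites. Its limiting mean per site tends to zero as $m\to\infty$, which proves (c).

\section{The threshold in the non-additive limit}
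We now allow any finite number of components. Let $\mathsf A$ be the adjacency matrix and $\mathsf D$ the diagonal matrix of degrees. Define
\begin{equation}
\mathsf H_t=1-t\mathsf A+t^2(\mathsf D-1),\qquad\mathsf L=\mathsf D-\mathsf A .
\end{equation}
The matrix $\mathsf H_t$ is the Bethe Hessian. The use of its negative eigenvalues to detect hidden structure comes from community detection~\cite{SKZ,MRW}. To turn this spectral test into a sum over sites, we give each site a label $(y_i,\psi_i)\in\mathbb C^2$ and set
\begin{equation}
\Phi_i=-\operatorname{Re}\big[\bar y_i(\mathsf H_ty)_i\big]-\big|y_i(\mathsf H_ty)_i-(\mathsf L\psi)_i\big| .
\end{equation}
This depends only on the label of $i$ and the multiset of labels of its neighbors.

\subsection{Results}
\begin{lemma}\label{spectral}
Let $c>1$ and $|t|<c^{-1/2}$. With probability tending to one, every labeling of the mean-field graph satisfies $\sum_i\Phi_i\le0$.
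\end{lemma}
For $\bm n\neq\bm0$, mark site $j$ of the Kac graph by $\omega_j=\exp(2\pi\mathrm i\,\bm n\cdot j/L)$. The local limit is the \emph{marked tree}, a Poisson tree in which $\omega_o$ is uniform on the unit circle and the ratios of the phases along the bonds are i.i.d. These ratios have a density, are symmetric under conjugation, and have mean $U_{\bm n}$. Two neighbors of a site are \emph{twins} if their branches away from that site are finite and isomorphic as unmarked rooted trees.
\begin{lemma}\label{wave}
Let $cU_{\bm n}^2>1$. There are $|t|<c^{-1/2}$ and a labeling of the marked tree with $\E\Phi_o>0$. The label of a site is a measurable, finitely valued function of the marked tree rooted at that site. It is zero on finite trees, and twins have equal labels.
\end{lemma}
These lemmas lead to the first part of the following theorem.
\begin{theorem}\label{KSthm}
Consider the non-additive limit.

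(a) If $cU_{\bm n}^2>1$ for some $\bm n\ne\bm0$, there is a ferromagnet for which the equivalence fails at low temperature.

(b) Let $\phi(\bm x)=1+2\lambda\cos(2\pi x_1)$ with $|\lambda|\le1/2$. Then $\lim[f^{\Kac}(\beta)-f^{\MF}(\beta)]=0$ for every ferromagnet and every $\beta$ if and only if $c\lambda^2\le1$.
\end{theorem}
At the cost of more components, neither the single-site potential nor the variable spin length is needed.
\begin{corollary}\label{unit}
Under the assumptions of Theorem~\ref{two}(a) or Theorem~\ref{KSthm}(a), there is a ferromagnet with $V=0$ and spins of unit length such that $\limsup f^{\Kac}(\beta)<\liminf f^{\MF}(\beta)$ for some finite $\beta$.
\end{corollary}

\subsection{Proof of Lemma \ref{spectral}}
Let $\mathsf B$ be the non-backtracking matrix of a graph with $N$ sites and $m$ bonds. We use two known results. The Ihara--Bass formula~\cite{Bass} states that $\det(1-s\mathsf B)=(1-s^2)^{m-N}\det\mathsf H_s$. Bordenave, Lelarge and Massouli\'e~\cite{BLM} proved that, on the mean-field graph with $c>1$, with probability tending to one, one eigenvalue of $\mathsf B$ is $c+o(1)$ and all the others have modulus at most $\sqrt c+o(1)$.

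Hence $\det\mathsf H_s$ has at most one zero between $0$ and $t$, counted with multiplicity. Since $\mathsf H_0=1$, the matrix $\mathsf H_t$ has at most one negative eigenvalue. For $y^\alpha=\operatorname{Re}(e^{\mathrm i\alpha}y)$,
\begin{equation}
2(y^\alpha)^{T}\mathsf H_ty^\alpha=\bar y^{T}\mathsf H_ty+\operatorname{Re}\big(e^{2\mathrm i\alpha}y^{T}\mathsf H_ty\big).
\end{equation}
If this were negative for every $\alpha$, then $\mathsf H_t$ would be negative definite on a plane. Therefore $-\bar y^T\mathsf H_ty\le|y^T\mathsf H_ty|$. The lemma follows from $\sum_i(\mathsf L\psi)_i=0$ and the triangle inequality.

\subsection{Proof of Lemma \ref{wave}}
Put $\lambda=U_{\bm n}$ and $\mu=c\lambda$, so that $\mu^2>c>1$. We take the Kesten--Stigum martingale limit
\begin{equation}
y_i=\lim_{\ell\to\infty}\mu^{-\ell}\sum_{j:\operatorname{dist}(i,j)=\ell}\omega_j .
\end{equation}
The second moments of the martingale obey $m_{\ell+1}=1+cm_\ell/\mu^2$. Thus it converges almost surely and in $L^2$, with $\E[y_o|\omega_o]=\omega_o$ and $m=\E|y_o|^2=\mu^2/(\mu^2-c)$.

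For a bond $ij$, let $y_{i\to j}$ be the same limit computed on the side of $i$ alone. Then $y_i=y_{i\to j}+y_{j\to i}/\mu$. At a typical bond, $y_{i\to j}$ and $y_{j\to i}$ have second moment $m$, and $\E[\bar y_{i\to j}y_{j\to i}]=\lambda$. This gives
\begin{equation}
\E[(d_o-1)|y_o|^2]=cm+1,\qquad\E\sum_{j\sim o}\bar y_oy_j=\mu+\frac{1+2cm}{\mu}.
\end{equation}
With $t=s/\mu$, we obtain
\begin{equation}
\E[\bar y_o(\mathsf H_ty)_o]=(1-s)\big[m-s(m-1+\mu^{-2})\big]. \label{negative}
\end{equation}
Fix $s>1$ so close to one that this is negative and $|t|<c^{-1/2}$.

We next choose $\psi$ to make the second term of $\Phi_o$ small. Let $\hat\E$ denote the law of the marked tree weighted by $d_o/c$. It is stationary when the root performs a simple random walk~\cite{AL}, whose transition operator we call $P$. Put $g_i=y_i(\mathsf H_ty)_i/d_i$, with $g=0$ on finite trees. It is integrable under $\hat\E$.

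By the mean ergodic theorem, $g^{(q)}=q^{-1}\sum_{l<q}P^lg$ converges in $L^1$ to a function $g^*$ that has the same value at every site of the tree. A common rotation of all phases by $e^{\mathrm i\alpha}$ multiplies $g$, and hence $g^*$, by $e^{2\mathrm i\alpha}$. We claim that $g^*=0$.

Given $\eta>0$, let $v$ be the conditional expectation of $g^*$ given the marked ball of radius $\ell$, with $\ell$ so large that $\hat\E|v_o-g^*|\le\eta$. It transforms under rotations in the same way. If $j$ is the position of the walk at any fixed time, stationarity gives $\hat\E|v_o-v_j|\le2\eta$.

On an infinite tree, $\operatorname{dist}(o,j)>2\ell$ with probability tending to one as the time grows. In that case, a bond separates the two balls. Condition on the tree, the walk, $\omega_o$, and all phase ratios except the ratio $\omega$ on this bond. Then $v_o$ is fixed and $v_j$ is a fixed multiple of $\omega^2$. The conditional mean of $|v_o-v_j|$ is at least $\kappa'|v_o|$, where $\kappa'=\frac12\E|\omega^2-\tilde\omega^2|>0$ for an independent copy $\tilde\omega$. Hence $\kappa'\hat\E[|v_o|;\text{infinite tree}]\le2\eta$. Letting $\eta\to0$ proves the claim.

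Take $\psi=q^{-1}\sum_{l<q}\sum_{l'<l}P^{l'}g$. Then $(1-P)\psi=g-g^{(q)}$, and
\begin{equation}
\E\big|y_o(\mathsf H_ty)_o-(\mathsf L\psi)_o\big|=c\,\hat\E|g^{(q)}|\longrightarrow0 .
\end{equation}
By Eq.~(\ref{negative}), $\E\Phi_o>0$ for large $q$.

Exchanging the branches of two twins preserves their distances to all sites outside these finite branches. Thus $y$ is invariant under the exchange, and so are $g$ and $\psi$. Finally, round $y_i$ and $\psi_i$ toward zero to a large and fine finite grid. This preserves the equalities between labels and, by dominated convergence, the inequality $\E\Phi_o>0$.

\subsection{Proof of Theorem \ref{KSthm}}
For (a), let $\mathcal A\ni0$ be the finite label set of Lemma~\ref{wave}, and write $\E\Phi_o=3\delta$. Choose $C$ such that, for labels in $\mathcal A$, $|\Phi_i|\le C(1+d_i)$ and changing the label of one neighbor changes $\Phi_i$ by at most $C$.

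Apply Lemma~\ref{read} with $k=1$ and $\Delta>r$. The dimer bits play no role here. Put $\tau_i=z_{r-1}(i)$, and call a tree with at most $r$ sites \emph{small}. A site is \emph{active} if $d_i\le\Delta$, no neighbor has the same $\tau$, and $z_r(i)$ does not occur in a small tree. In a stable configuration, $x_i$ determines whether $i$ is active and, if so, the multiset $\{\tau_j:j\sim i\}$.

Each active site carries a label $a_i\in\mathcal A$ and a \emph{guess} $b_i$, which is a map from colors to $\mathcal A$. Let $\tilde\Phi_i$ be $\Phi_i$ evaluated with $b_i(\tau_j)$ as the label of each neighbor $j$. It depends only on $(x_i,a_i,b_i)$. Define
\begin{equation}
Q=\max_{a,b}\sum_{i\text{ active}}\Big[\tilde\Phi_i-C\sum_{\substack{j\sim i\\ j\text{ active}}}\bm1\{b_i(\tau_j)\ne a_j\}\Big]. \label{Q}
\end{equation}

The penalty on a bond defines the off-diagonal entries of a symmetric matrix indexed by the active states $(x,a,b)$. Adjacent active sites have different values of $x$, so the diagonal is never used. Choose the diagonal so large that the matrix is positive definite. It is then the Gram matrix of distinct vectors $\bm v(x,a,b)$.

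Take the spins $(x,\sqrt\zeta\,\bm v)$ with potential $V_0(x)-\zeta\tilde\Phi$ for active states, and $(x,\bm0)$ with potential $V_0(x)$ for the other values of $x$. For small $\zeta$, this ferromagnet has $\max(-\mathcal H_G)=T_0+\zeta Q$.

Call an inactive site \emph{exceptional} if its component is not a small tree. Two independent Poisson trees are almost surely not isomorphic unless they are finite, since the probability that their $\ell$th generations have the same positive size tends to zero. By (C), the following two events therefore have probability tending to zero on the Poisson tree, when $\Delta\to\infty$ and then $r\to\infty$:
\begin{itemize}
\item the root or one of its neighbors is exceptional;
\item two neighbors of the root have the same $\tau$ and are not twins.
\end{itemize}

For the mean-field graph, give every inactive site the label zero. The penalty in Eq.~(\ref{Q}) offsets any gain from a wrong guess about an active neighbor, and $\Phi_i=0$ on small trees. Hence
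\begin{equation}
Q\le\max_a\sum_i\Phi_i+3C\sum_{i\text{ exceptional}}d_i .
\end{equation}
Lemma~\ref{spectral} and the bound $|\Phi_i|\le C(1+d_i)$ give $\limsup\E^{\MF}Q/N\le\delta$ for suitable large $r$ and $\Delta$.

On the marked tree, use the labels of Lemma~\ref{wave}. Let $b_i(\tau)$ be the first label, in a fixed order of $\mathcal A$, carried by a neighbor of color $\tau$. Outside the two events above, the contribution of the root to Eq.~(\ref{Q}) equals $\Phi_o$. It is always bounded by $2C(1+d_o)$. We may thus choose $r$ and $\Delta$ so that its mean also exceeds $2\delta$.

The labels can be approximated in probability by $\mathcal A$-valued functions of a finite ball that are piecewise constant in the phases. For a good enough approximation, the mean still exceeds $2\delta$. Applying this local rule to the Kac graph gives $\liminf\E^{\Kac}Q/N\ge2\delta$. This proves Eq.~(\ref{goal}), and hence (a).

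For (b), it remains to treat $c\lambda^2\le1$. Both free energies are Lipschitz in $c$, uniformly in $N$, so we may assume $c\lambda^2<1$. We use the second moment method, as in Ref.~\cite{MNS}.

Replace the angles $2\pi i_1/L$ of the sites by independent uniform angles $\theta_i$, and use the bond probabilities $(c/N)[1+2\lambda\cos(\theta_i-\theta_j)]$. After sorting the angles, the two graphs can be coupled to differ in $o(N)$ bonds on average. The free energy changes by $o(1)$.

Let $\mathcal R$ be the likelihood ratio of the new graph, with the angles averaged out, to the mean-field graph. With $c'=c/(1-c/N)$ and an independent copy $\theta'$ of the angles,
\begin{align}
\E^{\MF}\mathcal R^2&=\E\prod_{i<j}\Big[1+\frac{4c'\lambda^2}{N}\cos(\theta_i-\theta_j)\cos(\theta'_i-\theta'_j)\Big]\nonumber\\
&\le\Big[\E\exp\Big(\frac{c'\lambda^2}{N}\Big|\sum_je^{\mathrm i\theta_j}\Big|^2\Big)\Big]^2\le(1-c'\lambda^2)^{-2}.
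\end{align}
Here we used that the angles $\theta_j\pm\theta_j'$ are independent and uniform, and that $\E|\sum_je^{\mathrm i\theta_j}|^{2m}\le m!N^m$. One bond changes $\log Z_G$ by a bounded amount, so its mean-field variance is $O(N)$ by the Efron--Stein inequality. By the Cauchy--Schwarz inequality, the two averages of $\log Z_G$ differ by $O(\sqrt N)$. This proves (b).

\subsection{Proof of Corollary \ref{unit}}
Take $(\Omega,V)$ and $\beta$ satisfying Eq.~(\ref{fail}), and let $\varrho>\max_{s\in\Omega}|s|$. Replace each $s$ by $n_s=\lceil qe^{-\beta V(s)}\rceil$ unit vectors
\begin{equation}
\varrho^{-1}\big(s,\sqrt{\varrho^2-|s|^2}\,\bm e_{s,l}\big),\qquad 1\le l\le n_s,
\end{equation}
where the $\bm e_{s,l}$ are orthonormal. Let $Z'_G$ be the partition function of the new model with zero potential at inverse temperature $\beta\varrho^2$.

For fixed original spins, summing over the indices $l$ gives $\prod_in_{S_i}$ times a correction from the bonds whose ends carry identical vectors. Summing over one site at a time bounds this correction between $1$ and $\prod_i(1+d_ie^{\beta\varrho^2d_i}/\min_sn_s)$. The exponential moments of the degrees are bounded. Hence $N^{-1}\E\log(Z'_G/Z_G)-\log q\to0$ as $q\to\infty$, uniformly for both graphs. The strict inequality therefore persists for large $q$.

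\section{Conclusions}
We have shown that the theorems of Lebowitz--Penrose and Mori do not extend to diluted ferromagnets with general vector spins. In the van der Waals limit, a two-component counterexample exists at every mean degree above the percolation threshold. In the non-additive limit, a counterexample exists above the Kesten--Stigum bound, and the cosine potential shows that this bound cannot be lowered in general. The free energy is locally Lipschitz in the spin vectors and in $V$, so the counterexamples persist under sufficiently small perturbations of the model.

These results show that the difficulty pointed out in Ref.~\cite{OO} is intrinsic: non-negativity of the couplings alone does not imply the equivalence. Our spin sets are specially designed, however, and we make no claim about the Potts, XY or Heisenberg models.

Two questions remain in the non-additive limit. We do not know whether two components suffice whenever $cU_{\bm n}^2>1$ for some $\bm n\neq\bm0$. We also have not determined the exact threshold for potentials other than the cosine, in particular for the power law.

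\begin{thebibliography}{99}
\bibitem{LP} J. L. Lebowitz and O. Penrose, J. Math. Phys. \textbf{7}, 98 (1966).
\bibitem{Mori} T. Mori, Phys. Rev. E \textbf{84}, 031128 (2011).
\bibitem{GT} F. Guerra and F. L. Toninelli, J. Phys. A \textbf{36}, 10987 (2003).
\bibitem{FT} S. Franz and F. L. Toninelli, Int. J. Mod. Phys. B \textbf{18}, 675 (2004).
\bibitem{OO} M. Okuyama and M. Ohzeki, \textit{Mean-field theory is exact for Ising spin glass models with Kac potential in non-additive limit on Nishimori line}, arXiv preprint (2023).
\bibitem{DM} A. Dembo and A. Montanari, Ann. Appl. Probab. \textbf{20}, 565 (2010).
\bibitem{DMSS} A. Dembo, A. Montanari, A. Sly, and N. Sun, Commun. Math. Phys. \textbf{327}, 551 (2014).
\bibitem{BBC} F. Bencs, M. Borb\'enyi, and P. Csikv\'ari, \textit{Random cluster model on regular graphs}, arXiv:2205.06565.
\bibitem{RC} \textit{Random cluster model on locally tree-like graphs for all non-negative $q,w$}, arXiv:2612.19358.
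\bibitem{KS} H. Kesten and B. P. Stigum, Ann. Math. Statist. \textbf{37}, 1463 (1966).
\bibitem{Angluin} D. Angluin, \textit{Local and global properties in networks of processors}, Proc. STOC (1980).
\bibitem{SKZ} A. Saade, F. Krzakala, and L. Zdeborov\'a, \textit{Spectral clustering of graphs with the Bethe Hessian}, Proc. NIPS (2014).
\bibitem{MRW} S. Mohanty, P. Raghavendra, and D. X. Wu, \textit{Robust recovery for stochastic block models, simplified and generalized}, Proc. STOC (2024).
\bibitem{Bass} H. Bass, Int. J. Math. \textbf{3}, 717 (1992).
\bibitem{BLM} C. Bordenave, M. Lelarge, and L. Massouli\'e, Ann. Probab. \textbf{46}, 1 (2018).
\bibitem{AL} D. Aldous and R. Lyons, Electron. J. Probab. \textbf{12}, 1454 (2007).
\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly, Probab. Theory Relat. Fields \textbf{162}, 431 (2015).
\end{thebibliography}
\end{document}
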